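# Minimax Regret of Linear Bandits on Uniformly Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear bandits are known to have pseudo-regret $\tilde O(n^{1/q}T^{1/p})$, where $1/p+1/q=1$, on smooth $q$-uniformly convex sets in $\mathbb R^n$ that lie between an $\ell_q$ ball and a cube of comparable radii. We remove the smoothness and both inclusions, and we identify the optimal rates. For $q>2$, every symmetric $q$-uniformly convex body admits pseudo-regret $O((nT)^{2/(2+p)})$. This lowers the exponent of $T$, even on $\ell_q$ balls. It is optimal over the class, up to constants, whenever it is below both $T$ and $n\sqrt T$. For strongly convex bodies the minimax rate is $\Theta(\sqrt{nT\ln(eT/n)})$. The logarithm is necessary already on the Euclidean ball.

## 1 Introduction

In the linear bandit problem, a player picks $a_t\in\mathcal K\subset\mathbb R^n$ at each round $t\le T$. At the same time an adversary picks $c_t$ in the polar set $\mathcal K^\circ$. The player sees only $\langle c_t,a_t\rangle$, and its performance is measured by
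$$\bar R_T=\max_{a\in\mathcal K}\ \mathbb E\sum_{t=1}^T\langle c_t,a_t-a\rangle.\tag{Pseudo-Regret}$$
Write $R_T^*(\mathcal K)$ for the minimax value. Our upper bounds allow $c_t$ to depend on past rounds. Our lower bounds use sequences fixed in advance.

Kerdreux, Roux, d'Aspremont and Pokutta [KRdP21] considered symmetric, smooth, $q$-uniformly convex sets satisfying
$$\ell_q(r)\subset\mathcal K\subset\ell_\infty(R).\tag{Inclusions}$$
For bounded $R/r$ they obtained $\bar R_T=O(n^{1/q}T^{1/p}\ln T)$. They asked for lower bounds, and whether the inner inclusion can be removed. Our goal is to find the regret that uniform convexity alone guarantees.

**Related Work.** Bubeck, Cesa-Bianchi and Kakade [BCK12] proved $O(n\sqrt{T\ln T})$ on general bodies and $O(\sqrt{nT\ln T})$ on the Euclidean ball. On that ball, Mayo [May26] recently obtained a high-probability version, and Jacobsen et al. [JBIC26] proved a lower bound $\tilde\Omega(\min\{\sqrt{nT},T/n\})$.

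Bubeck, Cohen and Li [BCL18] extended the $\sqrt{nT\ln T}$ bound to $\ell_p$ balls with $p\le2$. For $\ell_q$ balls with $q>2$, they showed that $\tilde\Omega(n\sqrt T)$ holds for large $T$. The exponent $2/(2+p)$ of $T$ appears in their lower bound $n^{p/(2+p)}T^{2/(2+p)}$ for *starved* players, who learn only from a fixed exploration distribution. Our lower bounds apply to all players.

Logarithmic factors are known to be necessary when the action set changes over time [LWZ19]. According to [HZ26], Gao and Gao proved the rate $\Theta(\sqrt{T\ln T})$ for *convex* losses on an interval. We know of no such result for linear losses on a fixed ball.

**Contribution.** All bodies below are centrally symmetric.

1. Every $\alpha$-strongly convex body admits pseudo-regret $O(\sqrt{nT\ln(eT/n)/\alpha})$ for $T\ge n$ (Theorem 3.1). The logarithm and the dependence on $\alpha$ are both necessary (Theorem 4.3).
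2. For $q>2$, every $q$-uniformly convex body admits pseudo-regret $O((nT)^{2/(2+p)})$ (Theorem 3.2). On the $\ell_q$ ball, this is polynomially better than both $n^{1/q}T^{1/p}$ and $n\sqrt T$ when $T=n^k$ with $1+p<k<2q/(q-2)$.
3. For each $q>2$ and $n\ge2$, one body matches this bound for all $n^{2/p}\le T\le n^{2q/(q-2)}$, and forces $n\sqrt{T\ln T}$ for large $T$ (Theorem 4.4). Hence the rate of [KRdP21] survives the removal of (Inclusions) if and only if $q=2$.

**Outline.** Section 2 collects the geometric tools. Section 3 gives the algorithm and upper bounds, and Section 4 the lower bounds. In both, the main proofs precede the technical lemmas. The appendices contain the geometric proofs.

**Notations.** A *body* is a centrally symmetric compact convex set with non-empty interior. We write $\|\cdot\|$ and $\|\cdot\|_*$ for the gauges of $\mathcal K$ and $\mathcal K^\circ$, and $|\cdot|$ for the Euclidean norm. The $\ell_q$ ball of radius $r$ is $\ell_q(r)$. The Bregman divergence is $D_f(u,v)=f(u)-f(v)-\langle\nabla f(v),u-v\rangle$. Throughout, $q\ge2$ and $1/p+1/q=1$. The constants $C_q$, and those hidden in $\lesssim$ and $\asymp$, depend only on $q$ unless stated otherwise.

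## 2 Preliminaries

We use the same notion of curvature as [KRdP21].

**Definition 2.1 (Set Uniform Convexity).** A body $\mathcal K$ is $(\alpha,q)$-uniformly convex if, for all $x,x'\in\mathcal K$ and $\gamma\in[0,1]$,
$$\|\gamma x+(1-\gamma)x'\|\le1-\tfrac\alpha q\gamma(1-\gamma)\|x-x'\|^q.$$
When $q=2$ it is called $\alpha$-strongly convex.

For such a body, set
$$g=\tfrac1p\|\cdot\|_*^p,\qquad H=1+(q/\alpha)^{p-1}.$$
The next two lemmas are proved in Appendix A. The first is the classical duality between uniform convexity and uniform smoothness.

**Lemma 2.2 (Hölder Smoothness).** The function $g$ is differentiable, and
$$\|\nabla g(u)\|^q=\langle\nabla g(u),u\rangle=\|u\|_*^p,\qquad \|\nabla g(u)-\nabla g(v)\|\le H\|u-v\|_*^{p-1}.$$
In particular, $D_g(u,v)\le H\|u-v\|_*^p$.

The second lemma is the source of the improved exponent. It smooths $g$ by its own Gibbs measure. Randomized smoothing [DBW12, ALST14] and norm-based densities [HT10] are standard. What matters here is the factor $n^{2/p-1}$.

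**Lemma 2.3 (Gibbs Smoothing).** Let $Z$ have density proportional to $e^{-ng}$, and let $G_\tau(u)=\mathbb E\,g(u+\tau Z)$. Then $\mathbb EZ=0$, $\mathbb E\|Z\|_*^p=1$, and for $\tau>0$,
$$D_{G_\tau}(u,v)\le\tfrac12H^{2/p}\,n^{2/p-1}\,\tau^{p-2}\,\|u-v\|_*^2.$$

An *exploration scheme* is a bounded random pair $(b,d)$ such that $b\in\mathcal K$, $\mathbb Eb=0$, and $\mathbb E\langle c,b\rangle d=c$ for all $c$. Exploration on contact points is due to [BCK12]. We use the inscribed ellipsoid in place of the circumscribed one.

**Lemma 2.4 (John Exploration).** Every body has a scheme with $\mathbb E\|\langle c,b\rangle d\|_*^2\le n$ for all $c\in\mathcal K^\circ$.

*Proof.* The claim is invariant under linear maps, so assume that $\ell_2(1)$ is the maximal-volume ellipsoid in $\mathcal K$. John's theorem [Bal97] gives a symmetric random $b\in\partial\mathcal K$ with $|b|=1$ and $n\,\mathbb E\,bb^\top=I$. A hyperplane supporting $\mathcal K$ at $b$ also supports $\ell_2(1)$, so $\|b\|_*=1$. With $d=nb$, the second moment equals $n|c|^2$. Finally, $\mathcal K^\circ\subset\ell_2(1)$. ∎

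## 3 Pseudo-Regret Upper Bounds on Uniformly Convex Sets

### 3.1 A Smoothed Potential for Bandits

As in [AR09, BCK12, KRdP21], the player explores using the room left between its mean action and $\partial\mathcal K$. Here a scale $\lambda$ determines both the exploration probability $\rho$ and the smoothing radius $\tau$. Given $S>0$, we use one of two tunings on $\lambda\ge S$:
$$\text{(A)}\quad\rho(\lambda)=S/\lambda,\quad\tau(\lambda)=0;\qquad\qquad\text{(B)}\quad\rho(\lambda)=(S/\lambda)^{p/2},\quad\tau(\lambda)=(\rho(\lambda)/H)^{1/p}.$$
Define
$$\Psi(\theta,\lambda)=\lambda\,G_{\tau(\lambda)}(\theta/\lambda)+\frac\lambda q-B(\lambda),\qquad B(\lambda)=2\int_S^\lambda\rho.\tag{Potential}$$

**Algorithm 1.** Set $\theta_1=0$. For $t=1,\dots,T$:

1. Let $\lambda_t$ be the smallest minimizer of $\Psi(\theta_t,\cdot)$ on $[S,\infty)$. Set $\rho_t=\rho(\lambda_t)$, $\tau_t=\tau(\lambda_t)$ and $x_t=\nabla G_{\tau_t}(\theta_t/\lambda_t)$.
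2. With probability $1-\rho_t$, play $a_t=x_t/(1-\rho_t)$ and set $\tilde c_t=0$.
3. Otherwise draw $(b,d)$ from the scheme, play $a_t=b$, and set $\tilde c_t=\langle c_t,b\rangle d/\rho_t$.
4. Set $\theta_{t+1}=\theta_t-\tilde c_t$.

Lemma 3.4 shows that $\lambda_t$ exists and that $a_t\in\mathcal K$. Let $\mathbb E_t$ denote expectation given the past and $c_t$. Then $\mathbb E_ta_t=x_t$ and $\mathbb E_t\tilde c_t=c_t$. The cost of one step is
$$\Delta_t=\lambda_t\,D_{G_{\tau_t}}(\theta_{t+1}/\lambda_t,\ \theta_t/\lambda_t).$$

### 3.2 Main Result

We begin with the strongly convex case, which needs no smoothing. Here it is Lemma 2.4 that removes (Inclusions).

**Theorem 3.1 (Strongly Convex Sets).** Let $\mathcal K$ be an $\alpha$-strongly convex body and let $T\ge n$. Algorithm 1 with John exploration, tuning (A) and $S=\sqrt{HnT/\ln(eT/n)}$ satisfies
$$\bar R_T\le12\sqrt{(1+2/\alpha)\,nT\ln(eT/n)}.$$

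*Proof.* We argue for any $q\ge2$ and any scheme with $\mathbb E\|\langle c,b\rangle d\|_*^p\le V$ on $\mathcal K^\circ$, where $V\ge n^{p-1}$. Put $\ell=\ln(eT/n)$ and $S=(HVT/\ell)^{1/p}$. We claim that
$$\bar R_T\le(4q+4)S\ell=(4q+4)(HVT)^{1/p}\ell^{1/q}.\tag{1}$$
Since $\bar R_T\le2T$, we may assume $S\le T$. By Lemma 2.2,
$$\mathbb E_t\Delta_t\le H(\lambda_t\rho_t)^{1-p}V=HVS^{1-p}=S\ell/T.$$
Also $T/S\le(T/n)^{1/q}\ell^{1/p}\le eT/n$, so $B(T)=2S\ln(T/S)\le2S\ell$. Lemma 3.5 gives $\bar R_T\le S+2S\ell+4qS+S\ell$, which proves (1). Now take $p=q=2$ and $V=n$. ∎

**Theorem 3.2 (Uniformly Convex Sets).** Let $q>2$ and let $\mathcal K$ be an $(\alpha,q)$-uniformly convex body. Put $A=H^{4/p-1}n^{2/p}$. For every $T\ge1$, Algorithm 1 with John exploration, tuning (B) and $S=(A^2T^p)^{1/(2+p)}$ satisfies
$$\bar R_T\le\Big(4q+2+\frac4{2-p}\Big)\,H\,(nT)^{2/(2+p)}.$$

*Proof.* Let $P=S^{p/2}T^{1-p/2}$. The choice of $S$ gives
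$$P=AT/S=H^{(4-p)/(2+p)}(nT)^{2/(2+p)}\le H(nT)^{2/(2+p)}.$$
If $S>T$, then $\bar R_T\le2T\le2P$. Otherwise we have $S\le P$, $T\rho(T)=P$ and $B(T)\le4P/(2-p)$.

Lemma 2.4 gives $\mathbb E_t\|\tilde c_t\|_*^2\le n/\rho_t$. By Lemma 2.3,
$$\mathbb E_t\Delta_t\le\frac{H^{2/p}n^{2/p-1}(\rho_t/H)^{1-2/p}}{2\lambda_t}\cdot\frac n{\rho_t}=\frac A{2\lambda_t\rho_t^{2/p}}=\frac A{2S}=\frac P{2T}.$$
Lemma 3.5 concludes. ∎

**Remark 3.3.** The ratio of $(nT)^{2/(2+p)}$ to $n^{1/q}T^{1/p}$ is $(n^{1+p}/T)^{(2-p)/(p(2+p))}$. For $T<n^{1+p}$ the earlier rate is therefore smaller, and Algorithm 1 attains it under (Inclusions).

Indeed, take $b$ uniform on $\{\pm re_i\}$ and $d=nb/r^2$. The $p$-th moment is at most $n^{p-1}R^p\|c\|_p^p\le n^{p-1}(R/r)^p$. For $T\ge n$, (1) then gives
$$\bar R_T\le(4q+4)H^{1/p}\,\frac Rr\,\big(n\ln(eT/n)\big)^{1/q}T^{1/p}.$$
This proof avoids [KRdP21, Lemma 2.7], which for $p<2$ holds only on bounded sets, because its two sides have different homogeneity.

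### 3.3 Technical Lemmas

Both lemmas hold for either tuning.

**Lemma 3.4 (Room for Exploration).** The function $\Psi(\theta,\cdot)$ attains its minimum on $[S,\infty)$. At a minimizer $\lambda$, we have $\rho(\lambda)\le1/q$, and $x=\nabla G_{\tau(\lambda)}(\theta/\lambda)$ satisfies $\|x\|\le1-\rho(\lambda)$.

*Proof.* The minimum exists because $\Psi$ is continuous and $\Psi\ge\lambda/q-B(\lambda)\to\infty$.

Let $Y=\theta/\lambda+\tau Z$. In both tunings $\lambda\tau'=-\tau/2$, so $\lambda\,\partial_\lambda Y=-Y+\tau Z/2$. Using $\mathbb EZ=0$ and Lemmas 2.2 and 2.3,
$$\partial_\lambda\big[\lambda\,\mathbb Eg(Y)\big]=-\tfrac1q\mathbb E\|Y\|_*^p+\tfrac12\mathbb E\langle\nabla g(Y)-\nabla g(\theta/\lambda),\tau Z\rangle\le-\tfrac1q\mathbb E\|Y\|_*^p+\tfrac12H\tau^p.$$
We have $H\tau^p\le\rho$. Jensen's inequality gives $\|x\|^q\le\mathbb E\|\nabla g(Y)\|^q=\mathbb E\|Y\|_*^p$. So at a minimizer, including the case $\lambda=S$,
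$$0\le\partial_\lambda\Psi\le\tfrac1q(1-\|x\|^q)-\rho.$$
Hence $\rho\le1/q$ and $\|x\|^q\le1-q\rho\le(1-\rho)^q$. ∎

**Lemma 3.5 (Regret Decomposition).** If $S\le T$ and $\mathbb E_t\Delta_t\le\Delta$ for all $t$, then
$$\bar R_T\le S+B(T)+4qT\rho(T)+T\Delta.$$

*Proof.* Let $\gamma=2q\rho(T)$. If $\gamma>1$, the claim follows from $\bar R_T\le2T$. Assume $\gamma\le1$, and let $\Phi(\theta)=\min_{\lambda\ge S}\Psi(\theta,\lambda)$.

Since $\tau(S)\le1$, we have $\Phi(0)\le\Psi(0,S)\le S$. Moreover,
$$\Phi(\theta_{t+1})\le\Psi(\theta_{t+1},\lambda_t)=\Phi(\theta_t)-\langle\tilde c_t,x_t\rangle+\Delta_t.$$
Summing gives $\mathbb E\Phi(\theta_{T+1})\le S-\mathbb E\sum_t\langle c_t,a_t\rangle+T\Delta$.

For $a\in\mathcal K$, the inequalities of Jensen and Young give
$$\lambda G_\tau(\theta/\lambda)\ge\lambda g(\theta/\lambda)\ge(1-\gamma)\langle\theta,a\rangle-\lambda(1-\gamma)^q/q.$$
By concavity, $B(\lambda)\le B(T)+\gamma\lambda/q$. Since $(1-\gamma)^q\le1-\gamma$, it follows that
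$$\Phi(\theta)\ge(1-\gamma)\langle\theta,a\rangle-B(T).$$
Combine the two bounds on $\Phi$, using $\mathbb E\theta_{T+1}=-\mathbb E\sum_tc_t$ and $|\langle c_t,a\rangle|\le1$. This yields $\bar R_T\le S+B(T)+\gamma T+T\Delta$. ∎

## 4 Pseudo-Regret Lower Bounds

### 4.1 Hard Action Sets

Let $n\ge2$ and $m=n-1$. Write $a=(s,y)\in\mathbb R\times\mathbb R^m$ and $e_0=(1,0)$. The Fisher information of a $C^1$ density $\phi$ is $\int_{\phi>0}\phi'^2/\phi$. Our adversary hides its mean loss behind bounded noise of the following kind.

**Definition 4.1 (Mask).** A $J$-mask for $\mathcal K$ is a centered random vector $W\in\frac12\mathcal K^\circ$ such that, for each $a\ne0$, the variable $\langle W,a\rangle$ has a $C^1$ density $\phi_a$ with Fisher information at most $J/|a|^2$.

For $\kappa\in[1/n,1]$, let
$$\mathcal K_\kappa=\{(s,y):\ s^2+|y|^2\le1,\ \ s^2+|y|^2/\kappa\le2\}.$$
Note that $\mathcal K_1=\ell_2(1)$.

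For $q>2$ we use Kashin's theorem [Kas77]. With $N=2m$, it gives an $m$-dimensional subspace of $\mathbb R^N$ on which $\|x\|_1\ge k_0\sqrt N|x|$, where $k_0>0$ is universal. Take an isometry from $\mathbb R^m$ onto this subspace, and let $v_1,\dots,v_N$ be its rows multiplied by $\sqrt N$. Then
$$\frac1N\sum_j\langle v_j,y\rangle^2=|y|^2,\qquad\frac1N\sum_j|\langle v_j,y\rangle|\ge k_0|y|,\qquad|v_j|^2\le2m.\tag{2}$$
Put $\vartheta=N^{-1/(q-2)}$ and
$$\mathcal E(y)=\sum_j\big(|\langle v_j,y\rangle|-\vartheta\big)_+^q,\qquad F(s,y)=s^2+|y|^2+\mathcal E(y),\qquad\mathcal K^{(q)}=\{F\le1\}.$$
Both families lie in $\ell_2(1)$. The next lemma is proved in Appendix B.

**Lemma 4.2 (Properties of the Hard Sets).**

(a) $\mathcal K_\kappa$ is $(\kappa/2)$-strongly convex and has a $25\pi^2\kappa n$-mask.

(b) On $\mathcal K^{(q)}$, we have $|\langle v_j,y\rangle|\le2$ and $|y|\le2((1-s^2)/N)^{1/q}$. If $F(a)\ge1$, then $a/\sqrt{F(a)}\in\mathcal K^{(q)}$.

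(c) $\mathcal K^{(q)}$ is smooth and $(\alpha_q,q)$-uniformly convex, where $\alpha_q>0$ depends only on $q$.

(d) $\mathcal K^{(q)}$ has a $J$-mask with $J$ universal.

### 4.2 Main Result

The logarithms come from chaining $M$ blocks of rounds. Given $X\ge1$, we take $M=1+\lfloor\frac1{10}\ln X\rfloor$. Then
$$\tfrac1{11}\ln(eX)\le M\le X,\qquad16^{-M}\sqrt X\ge e^{-5}9^M\ge e^{-5}M^{3/2}.\tag{3}$$

**Theorem 4.3 (Lower Bound, Strongly Convex Sets).** For $n\ge2$, $\kappa\in[1/n,1]$ and $T\ge n/\kappa^3$,
$$R_T^*(\mathcal K_\kappa)\gtrsim\sqrt{\frac{nT}\kappa\,\ln\frac{e\kappa^3T}n},$$
with a universal constant. This matches Theorem 3.1 up to a universal factor when $T\ge n/\kappa^6$. In particular,
$$R_T^*(\ell_2(1))\asymp\sqrt{nT\ln(eT/n)}\qquad\text{for all }T\ge n\ge2.$$

*Proof.* Apply Lemma 4.8 with $\varepsilon=\sqrt\kappa$ and with $M$ given by $X=\kappa^3T/n$. The $y$-part of the unit vector $u_M$ in that lemma has length at most $\sum_k4^{-k}\varepsilon\le\sqrt\kappa$. Hence $u_M\in\mathcal K_\kappa$, and the hypothesis of the lemma holds. With $J=25\pi^2\kappa n$, we get
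$$R_T^*\gtrsim\sqrt{nT/\kappa}\ \min\{\sqrt M,\ 16^{-M}\sqrt X\}.$$
We conclude by (3). ∎

**Theorem 4.4 (Lower Bound, Uniformly Convex Sets).** Let $q>2$, $n\ge2$ and $T_*=n^{2q/(q-2)}$. Then
$$R_T^*(\mathcal K^{(q)})\gtrsim\begin{cases}\min\{T,\ (nT)^{2/(2+p)}\}&\text{if }T\le T_*,\\[2pt] n\sqrt{T\ln(eT/T_*)}&\text{if }T\ge T_*.\end{cases}$$

*Proof.* **Case $T\le T_*$.** Set
$$\delta=\min\{1,(n^2/T^p)^{1/(2+p)}\},\qquad\omega=(\delta/N)^{1/q},\qquad\varepsilon=\delta/\omega=N^{1/q}\delta^{1/p}.$$
We must show that $R_T^*\gtrsim\delta T$. Since $T\le T_*$ and $n\le N$, we have $\delta\ge N^{-2/(q-2)}$, that is, $\omega^2\le\delta$. Also $\varepsilon^2\delta T\le N^{2/q}n^{2/p}\le4m^2$.

Draw $\xi$ uniformly from $[-1,1]^m$ and let $w=(0,\varepsilon\xi/\sqrt m)$. The losses are $c_t=-\mu(e_0+w)+W_t$, with independent masks $W_t$ and a constant $\mu\le1/6$ chosen below. Lemma 4.2(b) gives $|\langle w,a\rangle|\le2$ on the body, so these losses are admissible.

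We first bound the player's gain over $e_0$. Write $a_t=(s_t,y_t)$, and define $x\ge0$ by $\mathbb E\sum_t(1-s_t)=x\delta T$. By Lemma 4.2(b), the inequality $1-s^2\le2(1-s)$ and Jensen's inequality,
$$\mathbb E\sum_t|y_t|^2\le4T\omega^2(2x)^{2/q}.$$
Lemma 4.7 with $z=e_0$ therefore gives
$$\mathbb E\sum_t\langle a_t-e_0,e_0+w\rangle\le\delta T\Big[-x+2(2x)^{1/q}\min\{1,\mu\sqrt{2Jx}\}\Big]\le32\mu\sqrt J\,\delta T.$$
For the last step, the bracket is non-positive when $x\ge8$ and at most $32\mu\sqrt J$ when $x\le8$.

Next we build a comparator. Let $y=\beta\omega\xi/\sqrt m$ with $\beta\in(0,1]$, and let $f=|y|^2+\mathcal E(y)$. By Lemma 4.2(b), $a^*=(1,y)/\sqrt{1+f}$ lies in the body. The number $h=\langle(0,y),w\rangle=\beta\delta|\xi|^2/m$ lies in $[0,1]$ and has mean $\beta\delta/3$. Thus
$$\langle a^*-e_0,e_0+w\rangle\ge(1+h)(1-f/2)-1\ge h-f.$$
By (2) and Hoeffding's inequality, $\mathbb E|\langle v_j,\xi\rangle/\sqrt m|^q\le C_q$. Hence
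$$\mathbb Ef\le\beta^2\omega^2+C_qN(\beta\omega)^q\le(1+C_q)\beta^2\delta.$$
Choose $\beta$, depending only on $q$, so that $\mathbb E(h-f)\ge\beta\delta/6$. Then fix $\mu$ so that $32\mu\sqrt J\le\beta/12$. The mask $W_t$ is centered and independent of $(a_t,a^*)$. So the regret, averaged over the loss sequences, is at least $\mu\beta\delta T/12$.

**Case $T\ge T_*$.** Apply Lemma 4.8 with $M$ given by $X=T/T_*$ and with $\varepsilon=\vartheta/\sqrt{CM}$, where $C\ge1$ is chosen below. Hoeffding's lemma, applied conditionally on each block, and (2) give, for all real $l$,
$$\mathbb E\exp\big(l\langle(0,v_j),z_M\rangle\big)\le\exp\Big(l^2\sum_k\varepsilon_k^2\Big)\le e^{l^2\varepsilon^2/4}.$$
Write $u_M=(s,y)$. Since $|z_M|\ge1$, we get $\mathbb P(|\langle v_j,y\rangle|>t)\le2e^{-t^2/\varepsilon^2}$. Using $N\varepsilon^{q-2}\le1$,
$$\mathbb E\,\mathcal E(y)\le2Ne^{-\vartheta^2/\varepsilon^2}\int_0^\infty qt^{q-1}e^{-t^2/\varepsilon^2}dt\le C_q\,\varepsilon^2e^{-CM}.$$
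We have $F(u_M)=1+\mathcal E(y)$, so Lemma 4.2(b) gives $\operatorname{dist}(u_M,\mathcal K^{(q)})\le\mathcal E(y)/2$. The hypothesis of Lemma 4.8 thus holds once $C$ is large enough in terms of $q$. Since $T\vartheta^2\asymp n\sqrt{TX}$, the lemma yields
$$R_T^*\gtrsim n\sqrt T\,\min\{\sqrt M,\ 16^{-M}\sqrt X/M\}.$$
We conclude by (3). ∎

**Corollary 4.5 (Minimax Rates).** Fix $q>2$, $0<\alpha\le\alpha_q$ and $\eta>0$. For $n\ge2$, the supremum of $R_T^*(\mathcal K)$ over $(\alpha,q)$-uniformly convex bodies in $\mathbb R^n$ has the following order, with constants depending only on $(q,\alpha,\eta)$.

| Horizon | Minimax pseudo-regret |
|---|---|
| $T\le n^{2/p}$ | $T$ |
| $n^{2/p}\le T\le T_*$ | $(nT)^{2/(2+p)}$ |
| $T\ge T_*^{1+\eta}$ | $n\sqrt{T\ln T}$ |

For $T_*<T<T_*^{1+\eta}$, it is determined within a factor $O(\sqrt{\ln n})$.

*Proof.* The lower bounds are Theorem 4.4. The first two upper bounds are $2T$ and Theorem 3.2. For $T\ge T_*$, [BCK12] gives pseudo-regret $O(\sqrt{nT\ln k})$ on any $k$ actions in $\mathbb R^n$ with losses in $[-1,1]$. Apply this to a $(1/T)$-net of $\mathcal K$ in its own norm, of size at most $(3T)^n$. ∎

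**Remark 4.6.** At $T=\lfloor n^{2/p}\rfloor$, the regret on $\mathcal K^{(q)}$ is linear, while $n^{1/q}T^{1/p}$ is polynomially smaller. So the rate of [KRdP21] fails without (Inclusions) when $q>2$.

Separately, the horizon condition in Theorem 4 of the arXiv version of [BCL18] allows $T=n^2$ on $\ell_q$ balls with $q\ge3$. At that horizon, both [KRdP21] and Theorem 3.2 give polynomially less than $n\sqrt T$. That condition therefore appears to need strengthening. We do not use that theorem.

### 4.3 Technical Lemmas

The first lemma shows that information is costly near a noisy optimal direction. This mechanism appears in [RT10, Sha15, BCL18]. Our proof is an integration by parts in the style of the van Trees inequality, which allows bounded noise.

**Lemma 4.7 (One Block).** Let $\mathcal K\subset\ell_2(1)$ have a $J$-mask. Fix $z$ with $|z|\ge1$, let $u=z/|z|$, and let $Q$ be a linear isometry from $\mathbb R^m$ onto $u^\perp$. For $\varepsilon,\mu>0$, let $w=\varepsilon Q\xi/\sqrt m$ with $\xi$ uniform on $[-1,1]^m$. Use the losses $c_t=-\mu(z+w)+W_t$, with independent masks, for $T_0$ rounds. For any player, put $D=\mathbb E\sum_t(1-\langle a_t,u\rangle)$. Then
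$$\mathbb E\sum_t\langle a_t-u,z+w\rangle\le-D+\varepsilon\min\Big\{1,\frac{\mu\varepsilon}m\sqrt{\frac{JD}2}\Big\}\Big(T_0\,\mathbb E\sum_t|Q^\top a_t|^2\Big)^{1/2}.$$
In particular, the left side is non-positive if $\mu\varepsilon^2\sqrt{JT_0}\le m$.

*Proof.* For $0<|a|\le1$,
$$|Q^\top a|^2\le|Q^\top a|^2/|a|^2\le1-\langle a,u\rangle^2\le2(1-\langle a,u\rangle).\tag{4}$$
Let $\mathcal F$ be generated by the player's random seed and the observations $o_t=\langle c_t,a_t\rangle$. Given the seed, each $a_t$ is a function of earlier observations. The likelihood is therefore
$$\mathcal L(\xi)=\prod_t\phi_{a_t}\big(o_t+\mu\langle a_t,z+w\rangle\big),$$
where rounds with $a_t=0$ are omitted. It is $C^1$ in $\xi$, and its gradient vanishes wherever $\mathcal L=0$. The score is
$$\Sigma=\nabla_\xi\ln\mathcal L=\frac{\mu\varepsilon}{\sqrt m}\sum_t\frac{\phi_{a_t}'}{\phi_{a_t}}\big(\langle W_t,a_t\rangle\big)\,Q^\top a_t.$$
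Given $\xi$, the summands are martingale differences, because $\int\phi_a'=0$. The mask property and (4) then give $\mathbb E|\Sigma|^2\le2J\mu^2\varepsilon^2D/m$.

Integration by parts gives
$$\int_{-1}^1\xi_i\,\mathcal L\,d\xi_i=\int_{-1}^1\tfrac12(1-\xi_i^2)\,\partial_i\mathcal L\,d\xi_i.$$
Hence $\mathbb E[\xi_i\mid\mathcal F]=\mathbb E[\frac12(1-\xi_i^2)\Sigma_i\mid\mathcal F]$. So $\bar w=\mathbb E[w\mid\mathcal F]$ satisfies $|\bar w|\le\varepsilon$ and
$$\mathbb E|\bar w|^2\le\frac{\varepsilon^2}{4m}\mathbb E|\Sigma|^2\le\frac{J\mu^2\varepsilon^4D}{2m^2}.$$
The actions are $\mathcal F$-measurable, so the left side of the lemma equals $-|z|D+\mathbb E\sum_t\langle QQ^\top a_t,\bar w\rangle$. The Cauchy–Schwarz inequality gives the first claim. By (4), the resulting bound is at most $-D+D\mu\varepsilon^2\sqrt{JT_0}/m$, which gives the second. ∎

We now chain blocks. In each new block the mean loss is about sixteen times larger, and it turns by an angle four times smaller. Every block then costs the player the same amount, while one action remains nearly optimal in all of them.

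**Lemma 4.8 (Chaining Blocks).** Let $\mathcal K\subset\ell_2(1)$ have a $J$-mask. Let $M\le T$ be a positive integer, let $\varepsilon\in(0,1]$, and put $\varepsilon_k=4^{-k}\varepsilon$. Starting from $z_0=u_0=e_0$, define
$$z_k=z_{k-1}+\varepsilon_kQ_k\xi_k/\sqrt m,\qquad u_k=z_k/|z_k|.$$
Here the $\xi_k$ are independent and uniform on $[-1,1]^m$, and $Q_k$ is an isometry onto $u_{k-1}^\perp$ chosen measurably from $u_{k-1}$. If the Euclidean distance satisfies $\mathbb E\operatorname{dist}(u_M,\mathcal K)\le\varepsilon_M^2/40$, then
$$R_T^*(\mathcal K)\ge\frac{T\sigma}{40},\qquad\text{where }\ \sigma=\min\Big\{m\sqrt{\frac M{JT}},\ \frac{16^{-M}\varepsilon^2}4\Big\}.$$

*Proof.* Let $w_k=z_k-z_{k-1}$. Since $|z_k|^2=|z_{k-1}|^2+|w_k|^2$, we have $1\le|z_k|\le3/2$. Put $T_0=\lfloor T/M\rfloor$ and $\mu_k=\sigma/\varepsilon_k^2\le1/4$.

In the $k$-th block of $T_0$ rounds, use $c_t=-\mu_kz_k+W_t\in\mathcal K^\circ$. Use zero losses in any remaining rounds. Let $a^*$ be the point of $\mathcal K$ nearest to $u_M$.

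We have $\mu_k\varepsilon_k^2\sqrt{JT_0}\le m$. Apply Lemma 4.7 conditionally on everything before block $k$. It shows that, in expectation, the player does no better in this block than the action $u_{k-1}$. Hence
$$R_T^*\ge\mathbb E\sum_t\langle c_t,a_t-a^*\rangle\ge T_0\sum_k\mu_k\,\mathbb E\langle z_k,a^*-u_{k-1}\rangle.$$

The identity $|z_k-z_M|^2=(|z_k|-|z_M|)^2+|z_k||z_M||u_k-u_M|^2$ gives
$$\langle z_k,u_M-u_{k-1}\rangle=|z_k|-|z_{k-1}|-\tfrac12|z_k||u_k-u_M|^2\ge\tfrac13|w_k|^2-\tfrac12|z_M-z_k|^2.$$
The $w_k$ are martingale differences with $\mathbb E|w_k|^2=\varepsilon_k^2/3$. So the right side has mean at least $\varepsilon_k^2(\frac19-\frac1{90})=\varepsilon_k^2/10$.

Finally, $\sum_k\mu_k|z_k|\le2\mu_M$, so replacing $u_M$ by $a^*$ costs at most $2T_0\mu_M\varepsilon_M^2/40=T_0\sigma/20$. Therefore
$$R_T^*\ge MT_0\sigma/10-T_0\sigma/20\ge T\sigma/40.\qquad∎$$

## 5 Conclusion

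Uniform convexity alone gives pseudo-regret $O(\sqrt{nT\ln(eT/n)})$ for $q=2$ and $O((nT)^{2/(2+p)})$ for $q>2$. Both bounds are invariant under linear maps, and both are optimal over the class in the ranges described above.

Several questions remain. For $q>2$, a gap of at most $O(\sqrt{\ln n})$ is left just above $T_*$. Our lower bound uses a constructed body, so the exact rate on the $\ell_q$ ball is not settled. We make no claim about the cost of computing the John ellipsoid or $G_\tau$. Finally, it would be interesting to extend the high-probability guarantee of [May26] to these sets.

## Appendix A: Consequences of Set Uniform Convexity

*Proof of Lemma 2.2.* For $u\ne0$, let $x(u)$ be the unique maximizer of $\langle u,\cdot\rangle$ on $\mathcal K$. Then $\nabla g(u)=\|u\|_*^{p-1}x(u)$ and $\nabla g(0)=0$. This gives the two identities.

The next step follows [KRdP21, Appendix A]. For $\|u\|_*=1$ and $x'\in\mathcal K$, apply Definition 2.1 to $x(u)$ and $x'$ and let $\gamma\to1$. This gives
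$$\langle u,x(u)-x'\rangle\ge\tfrac\alpha q\|x(u)-x'\|^q.$$
Adding two such inequalities for unit vectors $u,v$ yields $\|x(u)-x(v)\|\le(\frac q{2\alpha}\|u-v\|_*)^{p-1}$.

For general non-zero $u,v$, the normalized vectors are at distance at most $2\|u-v\|_*/\|u\|_*$. Therefore
$$\|\nabla g(u)-\nabla g(v)\|\le\|u\|_*^{p-1}\|x(u)-x(v)\|+\big|\|u\|_*^{p-1}-\|v\|_*^{p-1}\big|\le H\|u-v\|_*^{p-1}.$$
The case where one vector is zero is immediate. Integrating along the segment gives the bound on $D_g$. ∎

*Proof of Lemma 2.3.* The law of $Z$ is symmetric, and $\|Z\|_*$ has density proportional to $t^{n-1}e^{-nt^p/p}$. This gives both moments.

Fix $h$ with $\|h\|_*=1$. Write $\tau Z=Z'+Uh$, with $Z'$ in a fixed complement of $\mathbb Rh$, and condition on $Z'$. The conditional density $\psi$ of $U$ is proportional to $\exp(-ng((Z'+th)/\tau))$, so it is log-concave.

Let $\bar\psi=\psi(t_0)$ be its maximum. The derivative of the exponent vanishes at $t_0$, so Lemma 2.2 gives
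$$\psi(t_0+t)\ge\bar\psi\,e^{-nH|t/\tau|^p}.$$
Since $\int e^{-|t|^p}dt\ge1$, integration yields $\bar\psi\le(nH)^{1/p}/\tau$.

The function $\varphi(t)=\langle\nabla g(v+Z'+th),h\rangle$ is non-decreasing and satisfies $|\varphi(t)-\varphi(t')|\le H|t-t'|^{p-1}$. The level sets $\{\psi>l\}$ are intervals $(a_l,b_l)$, with $\int_0^{\bar\psi}(b_l-a_l)\,dl=1$. For $r>0$,
$$\mathbb E[\varphi(U+r)-\varphi(U)\mid Z']=\int_0^{\bar\psi}\!\!\int_0^r\big(\varphi(b_l+t)-\varphi(a_l+t)\big)\,dt\,dl\le rH\int_0^{\bar\psi}(b_l-a_l)^{p-1}dl.$$
By Jensen's inequality, the last integral is at most $\bar\psi^{2-p}$. Averaging over $Z'$ gives
$$\langle\nabla G_\tau(v+rh)-\nabla G_\tau(v),h\rangle\le rH^{2/p}n^{2/p-1}\tau^{p-2}.$$
Integrating in $r$ concludes. ∎

## Appendix B: Properties of the Hard Sets

Let $\zeta_0,\zeta_1,\dots$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. This density is $C^1$ on $\mathbb R$ and has Fisher information $I=\pi^2$. We use the following standard facts.

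- $I(bX)=I(X)/b^2$ for $b\ne0$.
- $I$ is convex in the density. In particular, adding an independent variable does not increase it.
- For independent $X$ and $X'$, $1/I(X+X')\ge1/I(X)+1/I(X')$ [Sta59].

*Proof of Lemma 4.2.* **(a)** The gauge of $\mathcal K_\kappa$ is the maximum of two Hilbert norms. The square of each is at least $\frac\kappa2\|\cdot\|^2$. Applying the parallelogram identity to each, for $x,x'\in\mathcal K_\kappa$,
$$\|\gamma x+(1-\gamma)x'\|^2\le1-\tfrac\kappa2\gamma(1-\gamma)\|x-x'\|^2.$$
Taking square roots gives $(\kappa/2)$-strong convexity.

Let $W=(\zeta_1,\dots,\zeta_n)/(5\sqrt{\kappa n})$. On $\mathcal K_\kappa$,
$$|\langle W,a\rangle|\le\frac{|s|+\sqrt n|y|}{5\sqrt{\kappa n}}\le\frac{1+\sqrt2}5<\frac12.$$
Stam's inequality gives $I(\langle W,a\rangle)\le25\pi^2\kappa n/|a|^2$.

**(b)** By (2), $F(s,y)=s^2+\sum_j\chi(\langle v_j,y\rangle)$, where
$$\chi(t)=\vartheta^{q-2}t^2+(|t|-\vartheta)_+^q.$$
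Treating $|t|\le2\vartheta$ and $|t|\ge2\vartheta$ separately gives $\chi(t)\ge|t/2|^q$ and $\chi''(t)\ge2|t/2|^{q-2}$. With the power mean inequality, on $\mathcal K^{(q)}$ we get
$$N|y|^q\le\sum_j|\langle v_j,y\rangle|^q\le2^q(1-s^2).$$
This proves both bounds. The last claim follows from $F(a/l)\le F(a)/l^2$ for $l\ge1$.

**(c)** The body is smooth because $F$ is convex and $C^1$, with $F(0)<1$. Define the norm
$$\nu(a)=\Big(|s|^q+\sum_j|\langle v_j,y\rangle|^q\Big)^{1/q}.$$
We have $F\le2\nu^2+\nu^q$, which implies $\|\cdot\|\le2\nu$. By the proof of (b), $\nu\le2$ on the body.

Clarkson's inequality states that $\frac12(|t|^q+|t'|^q)-|\frac{t+t'}2|^q\ge|\frac{t-t'}2|^q$. By concavity in $\gamma$, it gives
$$\gamma|t|^q+(1-\gamma)|t'|^q-|\gamma t+(1-\gamma)t'|^q\gtrsim\gamma(1-\gamma)|t-t'|^q.$$
The same holds for $\chi$, because the bound on $\chi''$ shows that $\chi-|\cdot|^q/C_q$ is convex. It also holds for $s\mapsto s^2$ on $[-1,1]$. Hence, for $a,a'$ in the body and $a_\gamma=\gamma a+(1-\gamma)a'$,
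$$1-F(a_\gamma)\gtrsim\gamma(1-\gamma)\,\nu(a-a')^q\gtrsim\gamma(1-\gamma)\|a-a'\|^q.$$

Write $a_\gamma=\|a_\gamma\|\hat a$ with $\|\hat a\|=1$. The convex function $l\mapsto F(l\hat a)$ equals $1$ at $l=1$ and is at most $32+4^q$ at $l=2$. Comparing slopes gives
$$1-F(a_\gamma)\le(32+4^q)(1-\|a_\gamma\|).$$
This proves uniform convexity with a constant depending only on $q$.

**(d)** Let $j_1,j_2,\dots$ be independent uniform indices in $\{1,\dots,N\}$, and set
$$W=\tfrac1{10}\Big(\zeta_0,\ \sum_{k\ge1}k^{-2}\zeta_kv_{j_k}\Big).$$
By (b), $|\langle W,a\rangle|\le(1+\pi^2/3)/10<1/2$ on the body.

If $s\ne0$, the term in $\zeta_0$ shows that $\phi_a$ is $C^1$, with $I\le100\pi^2/s^2$.

If $y\ne0$, then by (2) and the Paley–Zygmund inequality, a fraction at least $k_0^2/4$ of the indices satisfy $|\langle v_j,y\rangle|\ge k_0|y|/2$. Let $k_*$ be the first $k$ for which $j_k$ is such an index. It is geometric, so $\mathbb Ek_*^4$ is bounded by a universal constant.

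Condition on the indices. The term $k=k_*$ shows that $\langle W,a\rangle$ has a $C^1$ density whose Fisher information and derivative are both $O(k_*^4/|y|^2)$. By dominated convergence and convexity, $\phi_a$ is $C^1$ with $I=O(1/|y|^2)$.

The better of the two bounds is at most $J/|a|^2$ for a universal $J$. ∎
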